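# The Cost of Discounting in Batch Temporal-Difference Learning, Seen Through a Set of Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that has recorded trajectories of a Markov reward process can estimate the value of a state in two classical ways. Monte Carlo (MC) averages the returns seen from that state. Batch temporal-difference learning (TD) solves the Bellman equation of the empirical model. Asymptotically, TD is at least as accurate as MC. For undiscounted returns, it also keeps pace at finite sample sizes, however many states there are (Mou and Qian, 2024). The corresponding question for discounted returns has remained open.

We answer it by adapting the observation of Kalyanakrishnan et al. (2025) that certainty-equivalence averages over "worlds" assembled from the data. Let returns lie in $[0,1]$, let $S$ be the state set, and let $\lambda$ be the expected number of episodes that visit the target. (1) The root mean squared error of TD is within $O(|S|/\lambda)$ of the Cramér–Rao value, whatever the discount factor, the episode lengths, and the coverage of other states. (2) This remainder is sharp. TD has sample complexity $\Theta(\epsilon^{-2}\log\frac1\delta+|S|/\epsilon)$, whereas MC needs only the first term. (3) Sampling worlds directly gives a polynomial-time estimator with the sample complexity of MC and the asymptotic efficiency of TD. (4) On a single trajectory, TD needs no more visits per state, up to a constant, than the generative-model rate prescribes.

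## 1 Introduction

*Certainty-equivalence* is the traditional explanation for the success of temporal-difference learning. Suppose an agent follows a fixed policy, records a batch of trajectories, and wants the value of a target state $s$. The Monte Carlo method (MC) averages the returns that follow first visits to $s$. If TD(0) is instead replayed on the batch until convergence, it reaches the value function of the maximum likelihood model (Sutton, 1988). We call this estimate *batch TD*, or just TD. It pools information across trajectories, but it also relies on transition probabilities estimated at states that were barely seen.

Which method makes better use of limited data? Sutton and Barto (2018, Section 6.2) describe this question as open. For batch TD, answers have come in stages. TD is never worse than MC on acyclic processes (Grünewälder and Obermayer, 2011), and is asymptotically no worse in general (Cheikhi and Russo, 2023). Mou and Qian (2024) prove a finite-sample comparison for cyclic processes with *undiscounted* returns. They point out that their estimator is not the one that applies a known discount factor. For that widely used estimator, the finite-sample guarantees we know require good coverage of all states. Can discounted TD be trusted at a well-visited state when the other states are poorly covered? If not, how much does it lose?

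### 1.1 Contribution

We determine the worst-case loss up to constant factors. In this summary, returns lie in $[0,1]$.

#### 1.1.1 A comparison that holds on every data set

We call a reassembly of the observed transitions into complete episodes a *world*. Our main lemma shows that TD satisfies an MC-type estimating equation, averaged over all worlds, up to an error of one unit per state. The lemma is deterministic and has no horizon factor. Averaging over worlds preserves the concentration of independent episodes, so the remaining analysis is elementary.

#### 1.1.2 Upper bounds for episodic tasks

Let $\lambda$ be the expected number of episodes that visit $s$. The error of TD differs from the efficient linear statistic by $O(|S|/\lambda)$ in root mean square. Moreover, TD is $\epsilon$-accurate with probability $1-\delta$ once $\lambda$ is of order $\epsilon^{-2}\log\frac1\delta+|S|/\epsilon$. We also give a polynomial-time estimator that samples worlds. It removes the term $|S|/\epsilon$ and reduces the remainder to $O(\sqrt{|S|}/\lambda)$. These results are in Section 4.

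#### 1.1.3 Upper bound for continuing tasks

On a single trajectory, TD is $\epsilon$-accurate at all states once each has been visited $\frac{20}{(1-\gamma)\epsilon^2}\ln\frac{2|S|}{\delta}$ times, where $\gamma$ is the discount factor. This holds for every $\epsilon$ and needs no mixing assumption (Section 5).

#### 1.1.4 Lower bound for batch TD

For every $\gamma\in[\frac12,1)$, both episodic upper bounds for TD are tight (Section 6). In particular, TD can have constant error after $|S|-1$ episodes that all start at the target. It can remain worse than MC until the number of episodes is of order $|S|^2$. The guarantee of Mou and Qian, which is independent of $|S|$, therefore has no counterpart for discounted TD.

## 2 Policy Evaluation: Problem Statement

### 2.1 Markov Reward Processes

A Markov reward process (MRP) has a finite state set $S$, a terminal state $\bot\notin S$, and a discount factor $\gamma\in(0,1)$. From state $u$ it draws a *transition* $e=(u,r,u')$, with reward $r$ and next state $u'$, from a finitely supported law. The MRP is *episodic* if $\bot$ is reachable from every state, and *continuing* if $\bot$ is never reached.

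We assume that the discounted sum of rewards along every finite path of positive probability lies in $[0,V_{\max}]$, in the spirit of Jiang and Agarwal (2018). Rewards in $[0,1]$ satisfy this with $V_{\max}=1/(1-\gamma)$. **We rescale so that $V_{\max}=1$.** For other ranges, replace $\epsilon$ by $\epsilon/V_{\max}$.

Let $V(u)$ be the expected discounted return from $u$, with $V(\bot)=0$. The *residual* $\zeta(e)=r+\gamma V(u')-V(u)$ has mean zero given $u$. Denote its variance by $v_u$. Consider an episode with states $S_t$ and residuals $\zeta_t$. If $z_t$ is bounded and determined by the path up to $S_t$, then

$$\mathbb E\sum_t z_t\zeta_t=0,\qquad \mathbb E\Big(\sum_t z_t\zeta_t\Big)^2=\mathbb E\sum_t z_t^2\,v_{S_t}.\tag{1}$$

The return from $u$ equals $V(u)+\sum_t\gamma^t\zeta_t$. Its variance is therefore $\mathbb E_u\sum_t\gamma^{2t}v_{S_t}$, which is at most $\frac14$. We write $\sigma^2$ for this variance when $u$ is the target $s$.

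### 2.2 Estimators

In an episodic task the agent observes $n$ independent episodes. Each may have its own starting distribution. Let $D$ record the starting states and the multiset of observed transitions. Let $D_u$ be the observed transitions that leave $u$, and put $N_u=|D_u|$.

Batch TD sets $\widehat V=0$ at $\bot$ and wherever $N_u=0$. At the other states it solves

$$\sum_{e\in D_u}\widehat\zeta(e)=0,\qquad\text{where }\ \widehat\zeta(e)=r+\gamma\widehat V(u')-\widehat V(u).\tag{2}$$

Paths of the empirical model have positive probability in the true model. Hence $\widehat V(u)$ and $r+\gamma\widehat V(u')$ lie in $[0,1]$. In particular, $\widehat\zeta$ varies by at most 1 on each $D_u$.

Let $\lambda>0$ be the expected number of episodes that visit $s$. Put $n_u=\mathbb EN_u$, discarding states with $n_u=0$, and put $d_u=\mathbb E_s\sum_t\gamma^t\mathbf 1\{S_t=u\}$. The *efficient linear statistic* and its variance are

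$$L=\sum_u\frac{d_u}{n_u}\sum_{e\in D_u}\zeta(e),\qquad \rho^2=\mathbb EL^2=\sum_u\frac{d_u^2\,v_u}{n_u}.$$

The quantity $\rho^2$ is a Cramér–Rao bound for $V(s)$. Indeed, multiply each transition probability by $1+\theta\zeta(e)d_u/n_u$. At $\theta=0$ the score is $L$, and the derivative of $V(s)$ is $\rho^2$. The corresponding benchmark for MC is $\sigma^2/\lambda$, which is its exact mean squared error when all episodes start at $s$.

We write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$ and $\|Z\|=\|Z\|_2$. An estimator is *$(\epsilon,\delta)$-PAC* if its absolute error is below $\epsilon$ with probability at least $1-\delta$.

## 3 Related Work

### 3.1 TD versus Monte Carlo

Grünewälder and Obermayer (2011) identify the minimum-variance unbiased value estimator as the average of MC over all collections of paths consistent with the transition counts. They show that it equals batch TD on acyclic processes, and that discounting can bias batch TD on cyclic ones. Mannor et al. (2007) approximate the bias and variance while treating visit counts as fixed. Cheikhi and Russo (2023) characterise the asymptotic advantage of TD, modelling discounting as random termination of the observed episodes.

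The closest work is the revised paper of Mou and Qian (2024). For undiscounted TD, they prove an oracle inequality over well-covered sets of states containing the target. Its remainder in mean squared error is $\tilde O(h^7/(n\nu_{\min})^2)$, where $h$ is an effective episode length and $\nu_{\min}$ is the least occupancy in the set. The number of states does not enter. Our results show that with discounting it must enter, while the horizon need not.

For discounted values, sharp bounds are known when a generative model supplies samples at every state (Azar et al., 2013; Pananjady and Wainwright, 2021; Li et al., 2024). Bounds for trajectory data involve the least stationary probability and the mixing time (Li et al., 2022). These bounds become vacuous when some states are hardly ever visited.

### 3.2 Worlds

Kalyanakrishnan et al. (2025) study control with a generative model. Their worlds select one stored sample for each state, action, and time step. They show that the empirical model's value is the average over worlds, and control this average by Hoeffding's (1963, Section 5) convexity argument. In a stationary model, worlds that reuse a sample are biased. Their bound on the effect of these worlds is quadratic in the horizon.

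We follow the same plan. However, our visit counts are random and depend on the samples, so we need different worlds and a finer treatment of reuse. Reassembling Markov paths with fixed counts is classical (Whittle, 1955; Diaconis and Freedman, 1980), as is sampling such reassemblies (Kandel et al., 1996). Both Grünewälder and Obermayer and Mou and Qian average over them. Our main new ingredient is Lemma 3, which compares this average with discounted TD on every data set.

## 4 Episodic Tasks

### 4.1 Set of Worlds

Regard the transitions in $D$ as distinct objects, even when they are equal as triples. A *world* is a list of $n$ paths to $\bot$, from the recorded starting states, that together use every transition exactly once. Let $X$ be the set of worlds. For a statistic $Z$ of the episodes, write $Z_x$ for its value in world $x$, and $Z_X$ for its average over $X$.

**Lemma 1 (Worlds are copies of the data).** *A uniformly drawn world has the same law as the observed episodes, given $D$. In particular, $Z_X=\mathbb E[Z\mid D]$.*

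*Proof.* All lists of episodes with summary $D$ have the same probability. Each corresponds to the same number of worlds, namely the product of the factorials of the transition multiplicities. ∎

**Example 2.** Suppose we observe $s\to u\to u\to u\to\bot$ and $s\to u\to\bot$. The only reward is 1, earned on termination. There are 24 worlds. They divide the two self-loops between the episodes as $(2,0)$, $(1,1)$, or $(0,2)$, equally often. The average of MC over the worlds is $\gamma(1+\gamma+\gamma^2)/3$, whereas $\widehat V(s)=\gamma/(2-\gamma)$. At $\gamma=\frac12$ these are $\frac7{24}$ and $\frac8{24}$.

### 4.2 Evaluating the Target in a World

An *excursion* runs from a visit to $s$ until the next arrival at $s$ or $\bot$. Let $b$ be its total reward, discounted from its own start. Its *mass* is $a=1-\gamma^\ell$ if it returns to $s$ after $\ell$ steps, and $a=1$ otherwise. A returning excursion can be repeated indefinitely, so the reward assumption gives $0\le b\le a$ in both cases. The discounted residuals of an excursion sum to

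$$\xi=b-aV(s),\qquad\text{and so}\qquad \mathbb E\xi=0,\quad|\xi|\le a\le1.\tag{3}$$

Let $R$ and $A$ be the sums of $b$ and $a$ over all excursions in the data. Put $\Delta=R-AV(s)$ and $\kappa=\mathbb EA$. When no transition enters $s$, the ratio $R/A$ is exactly the MC estimate.

Give a transition the *weight* $w(e)=\gamma^t$ if it is taken $t\ge0$ steps after the start of its excursion. Transitions outside excursions have weight 0. Telescoping along each excursion shows that, in every world,

$$\sum_ew(e)\zeta(e)=\Delta,\qquad\sum_ew(e)\widehat\zeta(e)=\Delta-A\big(\widehat V(s)-V(s)\big).\tag{4}$$

### 4.3 Distance between TD and the Set of Worlds

If the average weights $w_X$ were constant on each $D_u$, then by (2) the second sum in (4) would average to zero. We show that they are nearly constant. At each state, at most a $1/N_u$ fraction of the weight is misplaced.

**Lemma 3 (Average weights are nearly uniform).** *Let $g$ be a function on the observed transitions that sums to zero on each $D_u$ and varies by at most 1 there. Then*

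$$\Big|\sum_ew_X(e)g(e)\Big|\le\sum_{u\ne s:\,N_u\ge1}\frac1{N_u}\sum_{e\in D_u}w_X(e)\le|S|-1.$$

*Proof.* The second inequality holds because weights are at most 1. Transitions leaving $s$ always have weight 1, so they contribute zero to the left side. Fix a visited state $u\ne s$.

*Step 1: classes of worlds.* Cut each episode that visits $u$ at all its visits to $u$. This leaves a possibly empty *head*, some *loops* from $u$ to $u$, and a *tail* from $u$ to $\bot$. Call the loops and tails *pieces*, and identify each piece with its first transition, an element of $D_u$.

Put two worlds in the same class if they have the same pieces and, for every $i$, their $i$-th episodes either have the same head or coincide and avoid $u$. List the pieces in order of use, episode by episode. This maps a class bijectively onto the orderings of its pieces that end with a tail. Such an ordering amounts to a cyclic order together with a choice of the last tail. In a uniform member of the class, these two are independent and uniform. It suffices to prove the bound at $u$ for the class average $\bar w$ of the weights.

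*Step 2: weights within a class.* Call a piece a *reset* if it is a tail or a loop through $s$. Put $\Gamma_e=0$ for a reset, and $\Gamma_e=\gamma^\ell$ for any other loop of length $\ell$. As we move around the cycle, the weight changes as follows.

- A piece $e$ that is not a reset multiplies it by $\Gamma_e$.
- A loop $f$ through $s$ restarts it at a value $\beta_f\ge0$ determined by that loop.
- A tail $f$ restarts it at a value determined by the next head, the first head following the last tail. Given the cyclic order, this head is uniform among the heads. Let $\beta_f$ be the mean of the resulting value.

Consequently,

$$\bar w(e)=\sum_{\text{resets }f}\beta_f\,p_f(e).$$

Here $p_f(e)$ is the expected product of $\Gamma_{e'}$ over the pieces strictly between $f$ and $e$, moving forwards from $f$. For $e=f$ we make a full turn.

*Step 3: one reset.* Fix $f$. The other pieces follow $f$ in uniformly random order, which we generate by giving them independent uniform times in $[0,1]$. Put $c_e=1-\Gamma_e$, and

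$$\Psi(z)=\prod_{e\ne f}(1-zc_e),\qquad \mu=\int_0^1\Psi(z)\,dz.$$

Then $p_f(f)=\Psi(1)$. For $e\ne f$, conditioning on the time of $e$ gives

$$p_f(e)=\int_0^1\prod_{e'\ne e,f}(1-zc_{e'})\,dz\ \ge\ \mu.$$

Summing the excesses and integrating by parts,

$$\sum_{e\ne f}\big(p_f(e)-\mu\big)=-\int_0^1z\Psi'(z)\,dz=\mu-\Psi(1)=\mu-p_f(f).$$

Hence $\sum_{e\in D_u}p_f(e)=N_u\mu$. Since $g$ sums to zero on $D_u$,

$$\Big|\sum_{e\in D_u}p_f(e)g(e)\Big|=\Big|\sum_{e\ne f}\big(p_f(e)-\mu\big)\big(g(e)-g(f)\big)\Big|\le\mu=\frac1{N_u}\sum_{e\in D_u}p_f(e).$$

Multiply by $\beta_f$, sum over resets, average over classes, and sum over $u$. ∎

Taking $g=\widehat\zeta$ and using (4), we obtain on every data set

$$\big|\Delta_X-A_X\big(\widehat V(s)-V(s)\big)\big|\le|S|-1.\tag{5}$$

This includes data sets that miss $s$, on which $\Delta_X=A_X=0$.

### 4.4 Error of Batch TD

Different worlds are strongly dependent. Within one world, however, $\Delta$ and $A$ are sums over independent episodes, and Jensen's inequality passes their moment bounds to any average of worlds. This yields the following lemma, proved in Appendix A.

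**Lemma 4 (From an averaged equation to an estimate).** *Let $(\bar\Delta,\bar A)$ be either $(\Delta_X,A_X)$ or the average of $(\Delta_x,A_x)$ over a fixed number of uniformly drawn worlds. Let $F$ be a random variable with $|F|\le1$ and $|\bar\Delta-\bar AF|\le c$, for a constant $c\ge0$.*

1. *If $\epsilon\in(0,1]$ and $\lambda\ge4c/\epsilon$, then $\mathbb P\{|F|\ge\epsilon\}\le2\exp(-\epsilon^2\lambda/80)$.*
2. *We have $\|\bar\Delta/\kappa\|\le\sigma/\sqrt\lambda$ and $\|F-\bar\Delta/\kappa\|\le(32+4c)/\lambda$.*

Averaging over all worlds also removes the excess variance of a single world. The proof, in Appendix B, exchanges the futures of two episodes that pass through a common state.

**Lemma 5 (The set of worlds is efficient).** *We have $\|\Delta_X/\kappa-L\|\le6\sqrt{|S|}/\lambda$. Also, $\rho\le\sigma/\sqrt\lambda$.*

**Theorem 6 (Error of batch TD).** *For every episodic MRP, every target $s$, and every $n$,*

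$$\big\|\widehat V(s)-V(s)-L\big\|\le\frac{4|S|+6\sqrt{|S|}+32}{\lambda}.$$

*Moreover, for $\epsilon,\delta\in(0,1)$, batch TD is $(\epsilon,\delta)$-PAC at $s$ if*

$$\lambda\ge\max\Big\{\frac{80}{\epsilon^2}\ln\frac2\delta,\ \frac{4|S|}\epsilon\Big\}.$$

*Proof.* By (5), Lemma 4 applies with $F=\widehat V(s)-V(s)$ and $c=|S|$. Its first part is the PAC claim. Its second part and Lemma 5 give the first claim. ∎

The first claim is two-sided: the root mean squared error of TD is $\rho\pm O(|S|/\lambda)$. Suppose, for instance, that pooling promises to halve the error of MC, so that $\rho\le\sigma/(2\sqrt\lambda)$. Then TD beats the MC benchmark once $\lambda$ exceeds a constant times $|S|^2/\sigma^2$.

### 4.5 Sampling Worlds Directly

The terms linear in $|S|$ come only from (5). We can avoid them by drawing $K$ independent uniform worlds $x_1,\dots,x_K$ and returning

$$\overline V(s)=\frac{R_{x_1}+\dots+R_{x_K}}{A_{x_1}+\dots+A_{x_K}},$$

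with $\overline V(s)=0$ if $s$ was not visited.

To draw a world, we use the bijection behind the BEST theorem (van Aardenne-Ehrenfest and de Bruijn, 1951), as Kandel et al. (1996) do. Choose one transition from each nonempty $D_u$ so that the choices form a tree directed towards $\bot$. Order each $D_u$ with its chosen transition last. Then run episodes $1,\dots,n$ in turn, always taking the first unused transition. Every world arises from exactly one such choice of tree and orders.

Wilson's (1996) algorithm draws a tree with probability proportional to the product of its transition probabilities. In the empirical chain this product is $\prod_u1/N_u$ for every tree, so the tree is uniform. The algorithm uses at most $|S|$ random walks, each stopped no later than its arrival at $\bot$.

To bound their length, add an edge from $\bot$ to each episode's start. The resulting multigraph is Eulerian. Let $m$ be its number of edges, which is at most twice the number of observed transitions. Every edge has mean recurrence time $m$, so the walk goes from the end of an edge to its beginning in expected time at most $m$. Every visited state is within $|S|$ edges from $\bot$. Each walk therefore takes at most $|S|m$ steps in expectation, and a world takes $O(|S|^2m)$.

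**Theorem 7 (Error of the sampled-worlds estimator).** *For every $K\ge1$, the estimator $\overline V(s)$ is $(\epsilon,\delta)$-PAC if $\lambda\ge\frac{80}{\epsilon^2}\ln\frac2\delta$, and*

$$\|\overline V(s)-V(s)\|\le\frac\sigma{\sqrt\lambda}+\frac{32}\lambda.$$

*If $K\ge n$, then also*

$$\|\overline V(s)-V(s)-L\|\le\frac{6\sqrt{|S|}+33}\lambda.$$

*Proof.* Since $0\le R_x\le A_x$, we have $\overline V(s)\in[0,1]$. Lemma 4 therefore applies with $F=\overline V(s)-V(s)$ and $c=0$, giving the first two claims. The worlds are independent given $D$. Applying Lemma 4 to a single world, we get

$$\|\bar\Delta-\Delta_X\|/\kappa\le\|\Delta\|/(\kappa\sqrt K)\le\sigma/\sqrt{\lambda K}.$$

This is at most $1/\lambda$ when $K\ge n\ge\lambda$. Now use Lemma 5. ∎

## 5 Continuing Tasks

Suppose now that the agent observes one trajectory $S_0,\dots,S_T$ of a continuing MRP. The length $T$ is fixed and the starting state is arbitrary. Batch TD is still defined by (2). Appending a dummy transition from $S_T$ to $\bot$ turns the trajectory into one episode, to which Lemma 3 applies. Independence now comes from successive excursions. The proof is in Appendix C.

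**Theorem 8 (Batch TD on a single trajectory).** *Let $\epsilon,\delta\in(0,1)$.*

1. *If $N\ge\frac1{1-\gamma}\max\big\{\frac{20}{\epsilon^2}\ln\frac2\delta,\frac{4|S|}\epsilon\big\}$, then for each state $s$,*
$$\mathbb P\big\{N_s\ge N\text{ and }|\widehat V(s)-V(s)|\ge\epsilon\big\}\le\delta.$$
2. *If $N\ge\frac{20}{(1-\gamma)\epsilon^2}\ln\frac{2|S|}\delta$, then*
$$\mathbb P\big\{\min_uN_u\ge N\text{ and }\max_u|\widehat V(u)-V(u)|\ge\epsilon\big\}\le\delta.$$

For comparison, undo the rescaling and let rewards lie in $[0,1]$. The second part asks for $O\big(\frac{\log(2|S|/\delta)}{(1-\gamma)^3\epsilon^2}\big)$ visits per state. This is the generative-model rate of Azar et al. (2013), here for all $\epsilon<\frac1{1-\gamma}$.

Suppose also that the chain is ergodic, with mixing time $t_{\rm mix}$ and least stationary probability $\mu_{\min}$. With probability $1-\delta$, it visits every state at least $T\mu_{\min}/2$ times, provided $T$ exceeds a universal constant times $\frac{t_{\rm mix}}{\mu_{\min}}\log\frac{2|S|}\delta$ (Li et al., 2022). A sufficient trajectory length is thus

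$$T=O\left(\frac1{\mu_{\min}}\Big(\frac1{(1-\gamma)^3\epsilon^2}+t_{\rm mix}\Big)\log\frac{2|S|}\delta\right).$$

The variance-reduced method of Li et al. (2022), which also handles control, has $\min\{1,\epsilon^2\}$ in place of $\epsilon^2$ and an extra factor $\frac1{1-\gamma}$ on the mixing term.

## 6 Sample-Complexity Lower Bound for Batch TD

The one unit per state in (5) can accumulate. Grünewälder and Obermayer (2011) observed that a discounted self-loop biases TD. We place many such loops side by side. Their random errors average out, while their biases all have the same sign.

**Theorem 9 (Lower bound).** *Fix $\gamma\in[\frac12,1)$ and $|S|\ge2$. Let all $n$ episodes start at $s$, so that $\lambda=n$.*

1. *There is an MRP with at most $|S|$ states on which*
$$\mathbb E\widehat V(s)-V(s)\ge\frac1{50}\min\Big\{1,\frac{|S|-1}n\Big\}.$$
2. *Let $\epsilon<\frac1{500}$ and $\delta\le\frac1{400}$. If batch TD is $(\epsilon,\delta)$-PAC at $s$ on every episodic MRP with at most $|S|$ states, then*
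$$n\ge\max\Big\{\frac1{16\epsilon^2}\ln\frac1{4\delta},\ \frac{|S|-1}{500\epsilon}\Big\}.$$
*The first term is necessary for every estimator.*

The proof is in Appendix D. Since $\mathbb EL=0$, the first part shows that the remainder in Theorem 6 has the right order for $n\ge|S|$. The second part matches the PAC bound of that theorem. It also shows that the sampled-worlds estimator has minimax-optimal sample complexity, and that TD has it only when $|S|=O(\frac1\epsilon\log\frac1\delta)$.

The mean squared error of MC is at most $\frac1{4n}$. Hence TD loses to MC on some MRP whenever $625<n<(|S|-1)^2/625$. At $n=|S|-1$, the ratio of their mean squared errors is $\Omega(|S|)$.

## 7 Conclusion

We have shown that discounted batch TD satisfies a Monte Carlo equation averaged over worlds, up to one unit of error per state. This gives its worst-case sample complexity and its worst-case distance from efficiency, both up to constants. The number of states limits discounted TD even at a well-visited target. Sampling worlds removes that limit and retains asymptotic efficiency.

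Three questions remain. (1) Is the remainder $\sqrt{|S|}/\lambda$ in Theorem 7 the best possible? (2) How does the bias behave under eligibility traces or incremental updates, which we have not treated? (3) Does Lemma 3 extend to off-policy data, where the factors $\Gamma_e$ can exceed 1?

## A Proof of Lemma 4

By Lemma 1 and Jensen's inequality, every nonnegative convex function $\psi$ satisfies

$$\mathbb E\psi(\bar\Delta,\bar A)\le\mathbb E\psi(\Delta,A).\tag{6}$$

**Moments of one episode.** Let $\Delta_i$ and $A_i$ be the contributions of episode $i$. By (1) and (3), $\mathbb E\Delta_i=0$ and $|\Delta_i|\le A_i$.

Let $J$ be the expected total mass of an episode started at $s$. Then $\kappa=\lambda J$. Also $J\ge1$, because the last excursion has mass 1. Put $B=2J$. If the excursions of episode $i$ have masses $a_1,a_2,\dots$, then

$$A_i^k\le k!\sum_{j_1\le\dots\le j_k}a_{j_1}\cdots a_{j_k}.$$

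Given the first $j$ excursions, $\sum_{j'\ge j}a_{j'}$ has mean at most $1+J\le B$. Summing out the last index repeatedly gives

$$\mathbb EA_i^k\le k!\,B^{k-1}\,\mathbb EA_i.\tag{7}$$

**Part 1.** Fix a sign, and let $U_i=\pm\Delta_i-\epsilon A_i$, so that $|U_i|\le2A_i$. Take $\theta=\epsilon/(10B)$. By (7),

$$\mathbb Ee^{\theta U_i}\le1+\Big(-\theta\epsilon+\frac{4\theta^2B}{1-2\theta B}\Big)\mathbb EA_i\le\exp\Big(-\frac{\theta\epsilon}2\mathbb EA_i\Big).$$

If $\pm F\ge\epsilon$, then $\pm\bar\Delta-\epsilon\bar A\ge-c$. By Markov's inequality, (6), and independence of the episodes, this has probability at most $\exp(\theta c-\theta\epsilon\kappa/2)$. Since $c\le\epsilon\lambda/4\le\epsilon\kappa/4$, the exponent is at most $-\theta\epsilon\kappa/4=-\epsilon^2\lambda/80$.

**Part 2.** For $j=0,1,2$, let $g_j=\mathbb E_s\sum_t\gamma^{jt}\mathbf 1\{S_t=s\}$. Renewal at $s$ gives $n_s=\lambda g_0$, $\mathbb Ea=1/g_1$, and $\sigma^2=g_2\mathbb E\xi^2$. Summing over excursions gives $\kappa=n_s/g_1$ and $\mathbb E\Delta^2=n_s\mathbb E\xi^2$. By Cauchy–Schwarz,

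$$\frac{\mathbb E\Delta^2}{\kappa^2}=\frac{\sigma^2}\lambda\cdot\frac{g_1^2}{g_0g_2}\le\frac{\sigma^2}\lambda.$$

With (6), this proves the first bound. If $\lambda<2$, the second follows from $1+\sigma/\sqrt\lambda\le3/\lambda$.

Now let $\lambda\ge2$. Independent centred variables satisfy

$$\mathbb E\Big(\sum_iZ_i\Big)^4\le\sum_i\mathbb EZ_i^4+3\Big(\sum_i\mathbb EZ_i^2\Big)^2.$$

Take $Z_i=\Delta_i$ or $Z_i=A_i-\mathbb EA_i$. In both cases $\mathbb EZ_i^4\le2\mathbb EA_i^4$ and $\mathbb EZ_i^2\le\mathbb EA_i^2$. By (7), the right side is at most $48B^3\kappa+12B^2\kappa^2\le240\kappa^4/\lambda^2$. Put $\eta=\bar A/\kappa-1$. By (6), both $\|\bar\Delta/\kappa\|_4$ and $\|\eta\|_4$ are at most $4/\sqrt\lambda$.

The hypothesis on $F$ implies

$$|F-\bar\Delta/\kappa|\le|\eta F|+c/\lambda.$$

Using $|F|\le1$, we first obtain $\|F\|_4\le8/\sqrt\lambda+c/\lambda$. Then $\|\eta F\|\le\|\eta\|_4\|F\|_4\le(32+3c)/\lambda$, which completes the proof. ∎

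## B Proof of Lemma 5

Let $S_{i,t}$, $\zeta_{i,t}$, and $w_{i,t}$ be the state, residual, and weight at step $t$ of episode $i$. The weight is determined by the path up to $S_{i,t}$. Let $N_{i,u}$ count the visits of episode $i$ to $u$, and let $W_{i,u}$ be the sum of their weights.

By renewal at $s$, an excursion puts expected weight $d_u/d_s$ on $u$. Since $\kappa=n_s/d_s$, we have $\sum_i\mathbb EW_{i,u}=\kappa d_u$. Define

$$\phi_u=\frac{\kappa d_u}{n_u},\qquad y_{i,t}=w_{i,t}-\phi_{S_{i,t}},\qquad Y_{i,u}=W_{i,u}-\phi_uN_{i,u}.$$

Then $\sum_i\mathbb EY_{i,u}=0$ and $\Delta-\kappa L=\sum_{i,t}y_{i,t}\zeta_{i,t}$. By (1), the covariance of this difference with $\kappa L$ is $\sum_uv_u\phi_u\sum_i\mathbb EY_{i,u}=0$. Hence $\rho\le\|\Delta\|/\kappa\le\sigma/\sqrt\lambda$.

**Exchanging futures.** Fix $i\ne j$, times $t,t'$, and a state $u$. Consider the worlds in which $S_{i,t}=S_{j,t'}=u$. Exchanging the remainders of the two episodes is an involution on this set. It preserves $y_{i,t}$ and exchanges $\zeta_{i,t}$ with $\zeta_{j,t'}$. Therefore

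$$\mathbb E\big[\mathbf 1\{S_{i,t}=S_{j,t'}=u\}\,y_{i,t}(\zeta_{i,t}-\zeta_{j,t'})\ \big|\ D\big]=0.$$

Divide the expression inside the expectation by $n_u$, sum over all indices, and subtract the result from $\Delta-\kappa L$. Write $N_u^{-i}=\sum_{j\ne i}N_{j,u}$ and $Y_u^{-i}=\sum_{j\ne i}Y_{j,u}$. Since $L$ is a function of $D$, we obtain

$$\Delta_X-\kappa L=\mathbb E\Big[\sum_iM_i\ \Big|\ D\Big],\qquad M_i=\sum_u\sum_{t:\,S_{i,t}=u}\zeta_{i,t}\left[y_{i,t}\Big(1-\frac{N_u^{-i}}{n_u}\Big)+\frac{Y_u^{-i}}{n_u}\right].$$

**Separating episodes.** We use the decomposition of Hoeffding (1948). Centring each $N_{j,u}$ and $Y_{j,u}$ writes $M_i=M_{ii}+\sum_{j\ne i}M_{ij}$. Here $M_{ii}$ is a centred function of episode $i$. The term $M_{ij}$ depends on episodes $i$ and $j$, and has mean zero given either one. All these terms are orthogonal, except possibly the pairs $M_{ij},M_{ji}$. Thus $\mathbb E(\sum_iM_i)^2\le2\sum_i\mathbb EM_i^2$.

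Let $Q_{i,u}=\mathbb E\sum_{t:\,S_{i,t}=u}y_{i,t}^2$. Applying (1) to episode $i$, given the others, yields

$$\|\Delta_X-\kappa L\|^2\le4\sum_uv_u\sum_i\left[Q_{i,u}\,\mathbb E\Big(1-\frac{N_u^{-i}}{n_u}\Big)^2+\frac{\mathbb EN_{i,u}\ \mathbb E(Y_u^{-i})^2}{n_u^2}\right].\tag{8}$$

**A bound on future variance.** Given any history up to time $t_0$, the sum $\sum_{t\ge t_0}w_t^2v_{S_t}$ has mean at most $q=J+\frac14$, with $J$ as in Appendix A. Until the next arrival at $s$ we have $w_t\le\gamma^{t-t_0}$, so this part contributes at most $\frac14$. Each later excursion contributes $\mathbb E\xi^2\le\mathbb Ea$ on average, and the later excursions have expected total mass at most $J$.

**One state.** Fix $u$ and drop it from subscripts. Let $h_i$ be the probability that episode $i$ visits $u$, and put $h=\sum_ih_i$. Let $G$ be the expected number of visits to $u$ starting from $u$. Then $\mathbb EN_i=h_iG$ and $n_u=hG$.

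Put $H_i=v_u\sum_{t:\,S_{i,t}=u}w_{i,t}^2$. The bound on future variance gives $\mathbb EH_i\le h_iq$. Splitting double sums according to which time comes first gives

$$\mathbb EN_i^2\le2h_iG^2,\qquad\mathbb E[N_iH_i]\le2h_iGq.$$

We now bound the factors in (8). First, expanding the square shows that

$$0\le v_u\sum_iQ_i=\sum_i\mathbb EH_i-v_u\phi^2n_u.$$

Hence $v_u\sum_iQ_i\le hq$ and $v_u\phi^2\le q/G$. Second, by independence,

$$\mathbb E\Big(1-\frac{N^{-i}}{n_u}\Big)^2=\frac{(\mathbb EN_i)^2+\sum_{j\ne i}\operatorname{Var}N_j}{n_u^2}\le\frac2h.$$

Third, $\mathbb EY^{-i}=-\mathbb EY_i$, so likewise $\mathbb E(Y^{-i})^2\le\sum_j\mathbb EY_j^2$. We have $Y_j^2\le W_j^2+\phi^2N_j^2$, and Cauchy–Schwarz gives $v_uW_j^2\le N_jH_j$. Therefore

$$v_u\,\mathbb E(Y^{-i})^2\le2hGq+\frac qG\cdot2hG^2=4qn_u.$$

Each state thus contributes at most $4(2q+4q)=24q\le30J$ to (8). Dividing by $\kappa^2=\lambda^2J^2$ gives $\|\Delta_X/\kappa-L\|^2\le30|S|/\lambda^2$. ∎

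## C Proof of Theorem 8

Fix $s$ and write $F=\widehat V-V$. Append the dummy transition and set $\zeta=\widehat\zeta=0$ on it. Lemma 1 still holds, since every world is an equally likely trajectory of length $T$ followed by the dummy. The function $\widehat\zeta$ still satisfies the hypotheses of Lemma 3, because adding a zero to numbers that sum to zero does not widen their range.

Define weights and masses as before. The last excursion ends with the dummy and has mass 1. Put $\Delta=\sum_{t<T}w_t\zeta_t$. In every world,

$$\sum_ew(e)\widehat\zeta(e)=\Delta-AF(s)+w_TF(S_T),\qquad A\ge(1-\gamma)\sum_ew(e)\ge(1-\gamma)N_s.$$

Let $c=|\Delta_X-A_XF(s)|$. Lemma 3 gives $c\le|S|$. If $\min_uN_u\ge N$, it also gives

$$c\le1+\frac{A_X}{(1-\gamma)N}\le\frac{2A_X}{(1-\gamma)N}.$$

Under the count condition and choice of $N$ in either part of the theorem, it follows that $c\le\epsilon A_X/4$. If in addition $|F(s)|\ge\epsilon$, then for one of the two signs,

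$$\pm\Delta_X-\frac\epsilon2A_X\ge\frac\epsilon4A_X\ge\frac\epsilon4(1-\gamma)N.\tag{9}$$

To bound the probability of (9), continue the process beyond $T$ until its current excursion ends. An excursion that never ends has mass 1, and (3) still holds. Let $\Delta^+$ and $A^+$ be the sums of $\xi$ and $a$ over the excursions begun by time $T$. Then $A^+\le A$, and $\Delta$ is the conditional mean of $\Delta^+$ given the observed trajectory.

For one excursion, $U=\pm\xi-\epsilon a/2$ satisfies $|U|\le3a/2$. Take $\theta=\epsilon/5$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb Ee^{\theta U}\le1+\Big(-\frac{\theta\epsilon}2+\frac{9\theta^2}4\Big)\mathbb Ea\le1.$$

At most $T+1$ excursions begin by time $T$. Applying the strong Markov property at their starts gives $\mathbb E\exp(\theta(\pm\Delta^+-\epsilon A^+/2))\le1$. Using $A^+\le A$ and Jensen's inequality, the same bound holds for $(\Delta,A)$, and then for $(\Delta_X,A_X)$.

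By Markov's inequality, (9) has probability at most $\exp(-\epsilon^2(1-\gamma)N/20)$ for each sign. This proves the first part. A union bound over $s$ proves the second. ∎

## D Proof of Theorem 9

**The MRP.** Let $k=\min\{|S|-1,n\}$. From $s$, move to one of $u_1,\dots,u_k$ uniformly at random. At $u_j$, stay with probability $\gamma$, and otherwise terminate with reward 1. All other rewards are zero. Then $V(u_j)=1/(1+\gamma)$ and $V(s)=\gamma/(1+\gamma)$.

**Part 1.** Suppose $m\ge1$ episodes pass through $u_j$ and make $\ell$ self-loops there in total. Solving (2) gives

$$\widehat V(u_j)=\frac m{m+(1-\gamma)\ell}=\frac1{\alpha+y},\qquad\text{where }\alpha=1+\gamma,\quad y=\frac{(1-\gamma)\ell}m-\gamma.$$

Given $m$, the count $\ell$ is a sum of $m$ independent geometric variables. Hence $\mathbb Ey=0$, $\mathbb Ey^2=\gamma/m$, and $\mathbb Ey^3=\gamma\alpha/m^2$. We use the identity

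$$\frac1{\alpha+y}=\frac1\alpha-\frac y{\alpha^2}+\frac{y^2}{\alpha^2(\alpha+y)}.$$

By Cauchy–Schwarz, the conditional bias at $u_j$ is

$$\frac1{\alpha^2}\,\mathbb E\frac{y^2}{\alpha+y}\ge\frac{(\mathbb Ey^2)^2}{\alpha^2\,\mathbb E[y^2(\alpha+y)]}=\frac\gamma{\alpha^3(m+1)}.$$

Let $m_j$ be the number of episodes through $u_j$. Then $\widehat V(s)=\gamma\sum_j\frac{m_j}n\widehat V(u_j)$. Since $k\le n$, we have $\mathbb P\{m_j\ge1\}\ge1-1/e$. Also $\gamma^2/\alpha^3\ge2/27$ for $\gamma\ge\frac12$. Thus

$$\mathbb E\widehat V(s)-V(s)\ge\frac{\gamma^2}{\alpha^3n}\sum_j\mathbb E\frac{m_j}{m_j+1}\ge\frac2{27}\cdot\frac{1-1/e}2\cdot\frac kn\ge\frac k{50n}.$$

**Part 2.** First consider two MRPs that terminate at once, with Bernoulli rewards of means $\frac12\pm\epsilon$. The Kullback–Leibler divergence between their data sets is at most $16n\epsilon^2$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Bretagnolle and Huber, 1979). An $(\epsilon,\delta)$-PAC estimator gives a test whose errors sum to at most $2\delta$. Every such estimator therefore needs

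$$n\ge\frac1{16\epsilon^2}\ln\frac1{4\delta}\ge\frac1{4\epsilon^2}.$$

Return to the MRP above, where $A=n$ in every world. Put $Z=\widehat V(s)-V(s)-\Delta_X/n$. By (5), $Z\le k/n$. By Part 1, $\mathbb EZ\ge k/(50n)$. Hence $Z\ge k/(100n)$ with probability at least $\frac1{100}$.

The variable $\Delta$ is a sum of $n$ independent centred terms, each confined to an interval of length 1. Hoeffding's lemma and (6) give $\mathbb P\{\Delta_X/n\le-2/\sqrt n\}\le e^{-8}$. So, with probability at least $\frac1{100}-e^{-8}>\delta$,

$$\widehat V(s)-V(s)\ge\frac k{100n}-\frac2{\sqrt n}\ge\frac k{100n}-4\epsilon.$$

The PAC guarantee forces $k/n\le500\epsilon<1$. Hence $k=|S|-1$, and $n\ge(|S|-1)/(500\epsilon)$. ∎
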